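\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\mcV}{\mathcal{V}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\step}[1]{\par\medskip\noindent{\bfseries\boldmath #1}\hspace{0.6em}}
\newcommand{\firststep}[1]{{\bfseries\boldmath #1}\hspace{0.6em}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Determining the Absorption Outside a Photoacoustic Window via Separating Spheres}
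\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In quantitative photoacoustic tomography the absorbed energy is often available only in a window covering part of the body. We study what such data say about the absorption outside the window. The model is $-\Delta u+\mu u=0$ in a bounded convex domain in $\IR^3$, with $\mu$ bounded, nonnegative, and positive in the window. We prove that two coefficients with the same window data for all boundary illuminations can differ only on the boundaries of balls that contain the window and lie in the domain.

The coefficient is therefore determined everywhere if no such ball exists. Two suitably placed, arbitrarily small windows achieve this in every convex domain other than a ball. One arbitrarily small window suffices for piecewise analytic coefficients with flat interfaces, such as finite element functions. In both cases, for finite-dimensional affine families, a single randomly perturbed illumination almost surely gives global Lipschitz stability from sufficiently fine pixel data. In an unbounded medium with decaying absorption we show that spheres are a real obstruction: for a bounded source region and a bounded $C^1$ window with disjoint closures, uniqueness holds if and only if no sphere separates the two closures.
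\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{QPAT with a Limited Field of View.}
In the diffusive model of quantitative photoacoustic tomography (QPAT), an illumination $g$ of a body $\Omega\subset\IR^3$ produces a light intensity $u$ satisfying
\begin{equation}
-\Delta u+\mu u=0\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega
\label{eq:main}
\end{equation}
Acoustic measurements provide the absorbed energy $H=\mu u$, from which the absorption coefficient, or potential, $\mu$ is to be found. If $H$ is known throughout $\Omega$, it is enough to solve $\Delta u=H$ and divide. In practice $H$ may be reliable only in a window $\omega\subset\Omega$. The light reaching the window has passed through the rest of the body, so the data depend on $\mu$ everywhere. The question of this paper is whether they determine it.

The question arises in the work of Burman, Larson, Larsson and Vallin \cite{BLLV26}. They reconstruct a potential with finitely many parameters from pixel averages of $H$, using a finite element and extreme learning machine surrogate. Their error analysis assumes a local Lipschitz stability estimate, and refers for it to Alberti and Santacesaria \cite{AS22}, where the measurements approximate the full data. Their two-dimensional experiments also test partial coverage of the domain, a situation to which that justification does not apply. Other work on QPAT uses internal data in the whole body \cite{BU10,BR11}, restricts the illuminated part of the boundary \cite{CY12}, or reconstructs the coefficients locally where data are available \cite{TX21,BKT26}. We know of no earlier result that determines a general bounded potential outside an interior window.

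Outside the window the problem is of Calder\'on type, with inputs on $\partial\Omega$ and observations on the disjoint set $\omega$. The difficulty is that the unknown region may enclose the window completely, so that unique continuation does not carry the observations to the boundary. Results with partial data \cite{BuU02,KSU07,KS14}, including the recent uniqueness theorem for smooth metrics from a single patch \cite{OAI26}, require boundary observations. With inputs and observations on disjoint parts of the boundary, uniqueness is known for interlaced arcs in two dimensions \cite{IUY11}, and it fails on certain cylinders with two ends \cite{DKN}.

\paragraph{Motivation for Spheres.}
Equation \eqref{eq:main} keeps its form under M\"obius transformations. Send a point of the window to the origin and a point outside the body to infinity. Solutions that vanish to high order at the origin can then be concentrated near planes, and they measure the integrals of the difference of two potentials over these planes. In the original coordinates we obtain the integrals over spheres that meet both the window and the exterior. Spherical means solve a wave equation, and Huygens' principle confines the difference to spheres that separate the two sets.

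Several ingredients have earlier sources. Inside the window we use quotients of solutions, as in \cite{BU10,BR11}. The Carleman estimate with a boundary term and a logarithmic weight is of the type introduced in \cite{BuU02,KSU07}, here with the pole inside the domain. The link between spherical harmonics of high degree and great circle integrals appears in \cite{Gui78}, and related quasimodes are used for inverse problems in \cite{DKLS16}. Cutting a wave along a surface near which it vanishes is an idea from Dyson's representation of causal commutators \cite{Dys58}. The dimension count in Section~\ref{sec:reconstruction} follows \cite{SYC91}.

\paragraph{Contributions and Significance.}
For bounded convex domains in $\IR^3$, and bounded nonnegative potentials that are positive in the window, we prove the following.
\begin{itemize}
\item Potentials with the same window data for all illuminations can differ only on the boundaries of balls $B$ with $\omega\subset B\subset\Omega$. No smoothness, smallness, or knowledge near $\partial\Omega$ is required. The conclusion persists if the data differ by an operator of finite rank.
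\item The potential is determined in all of $\Omega$ if there is no such ball. It is determined by any window within the class of piecewise analytic potentials with flat interfaces, and the interfaces need not be known.
\item In these two cases, for almost every illumination in a random model and for sufficiently fine pixels, the stability estimate assumed in \cite{BLLV26} holds on the whole parameter domain.
\end{itemize}
In an unbounded medium we also show that separation by a sphere is exactly what obstructs uniqueness. For the Dirichlet problem \eqref{eq:main} we do not settle uniqueness for general bounded potentials when the window fits in a ball inside $\Omega$.

All potentials and solutions are real valued, and supports are essential supports. We write $a\lesssim b$ for $a\le Cb$, with $C$ independent of the degree $k$ and the spherical harmonics that appear in the estimates.

\paragraph{Paper Outline.}
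Section~\ref{sec:problem} states the localization theorem and derives global uniqueness from it. Section~\ref{sec:spheres} converts window data into integrals over spheres. Section~\ref{sec:support} proves a support theorem for these integrals and completes the proof of localization. Section~\ref{sec:unbounded} treats the unbounded medium, Section~\ref{sec:reconstruction} gives the application to parameter reconstruction, and Section~\ref{sec:conclusions} lists what remains open.

\section{The Window Problem}
\label{sec:problem}

\begin{ass}[Standing Assumptions]
\label{ass:standing}
Except in Section~\ref{sec:unbounded}, we work in the following setting.
\begin{itemize}
\item {\bf Domain and Window.}\ \ $\Omega\subset\IR^3$ is bounded, open and convex. The window $\omega\subset\Omega$ is nonempty and open, and need not be connected.
\item {\bf Coefficients.}\ \ A potential $\mu\in L^\infty(\Omega)$ is \emph{admissible} if $\mu\ge0$ in $\Omega$ and $\mu>0$ a.e.\ in $\omega$. Potentials are extended by zero outside $\Omega$.
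\end{itemize}
\end{ass}

Let $u^g_\mu\in H^1(\Omega)$ be the solution of \eqref{eq:main}. The window data are given by the operator
\begin{equation}
H_\mu:H^{1/2}(\partial\Omega)\to L^2(\omega),\qquad H_\mu g=(\mu u^g_\mu)|_\omega
\end{equation}
We treat differences and derivatives of $H_\mu$ together. For admissible $\mu,\mu'$ and $q\in L^\infty(\Omega)$, define
\begin{equation}
D[\mu,\mu';q]\,g=(q u^g_\mu-\mu'w)|_\omega,\qquad\text{where}\quad(-\Delta+\mu')w=qu^g_\mu,\quad w\in H^1_0(\Omega)
\label{eq:D}
\end{equation}
For $q=\mu-\mu'$ we have $w=u^g_{\mu'}-u^g_\mu$, and so
\begin{equation}
D[\mu,\mu';\mu-\mu']=H_\mu-H_{\mu'}
\label{eq:difference}
\end{equation}
Similarly, $D[\mu,\mu;q]$ is the derivative of $H_\mu$ in the direction $q$.

\begin{thm}[Localization on Enclosing Spheres]
\label{thm:main}
Let $\mu,\mu'$ be admissible and let $q\in L^\infty(\Omega)$. Suppose that $D[\mu,\mu';q]$ has finite rank. Then $\omega$ lies in a single connected component $A$ of $\IR^3\setminus\supp q$, and every point of $\supp q$ lies on the boundary of an open ball $B$ with
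\begin{equation}
\omega\subset A\subset B\subset\Omega
\end{equation}
In particular, this holds for $q=\mu-\mu'$ whenever $H_\mu=H_{\mu'}$.
\end{thm}

The proof is completed in Section~\ref{sec:support}. We call a function \emph{piecewise analytic with flat interfaces} if there are finitely many planes such that it is real analytic on each component of their complement in $\Omega$. These components are called cells. The class is a vector space, and it contains all piecewise polynomials on tetrahedral or voxel meshes.

\begin{cor}[Global Uniqueness]
\label{cor:unique}
Let $\mu,\mu'$ be admissible, let $q\in L^\infty(\Omega)$, and assume one of the following:
\begin{itemize}
\item[(W)] no open ball $B$ satisfies $\omega\subset B\subset\Omega$;
\item[(P)] $q$ is piecewise analytic with flat interfaces.
\end{itemize}
If $D[\mu,\mu';q]$ has finite rank, then $q=0$. In particular, $H_\mu=H_{\mu'}$ implies $\mu=\mu'$ if (W) holds, or if $\mu-\mu'$ satisfies (P).
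\end{cor}

\begin{proof}
Case (W) is immediate from Theorem~\ref{thm:main}. In case (P), each cell is either contained in $\supp q$ or disjoint from it. Suppose $q\neq0$. Choose $a\in\omega$ on none of the planes. Then choose $b$ in a cell contained in $\supp q$, in such a way that no point of the segment $[a,b]\subset\Omega$ lies on two of the planes.

Let $x$ be the first point of the segment that belongs to $\supp q$, so that $[a,x)\subset A$. The point $x$ cannot lie in a cell, and hence it lies on exactly one plane. A small open half-ball centered at $x$, on the side of $a$, lies in a cell that meets $A$. It is therefore contained in $A$. By Theorem~\ref{thm:main} it is contained in a ball that has $x$ on its boundary, which is impossible.
\end{proof}

\begin{rem}[Examples]
Let $r_\Omega$ be the largest radius of a ball in $\Omega$. If $\Omega$ is not a ball, then $\diam\Omega>2r_\Omega$. Two arbitrarily small windows around points at distance greater than $2r_\Omega$ then satisfy (W). In the cube $(-1,1)^3$, the centered window $(-a,a)^3$ satisfies (W) when $a>1/\sqrt3$, that is, when it covers more than $3^{-3/2}\approx19.2\%$ of the volume.

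For an arbitrary window and arbitrary admissible potentials, Theorem~\ref{thm:main} still determines $\mu$ in the convex hull of $\omega$, and wherever the distance to some point of $\omega$ exceeds $2r_\Omega$. In a polyhedron it also determines $\mu$ near every edge and vertex.
\end{rem}

\section{From Window Data to Integrals over Spheres}
\label{sec:spheres}

Let $\mcV$ be the space of measurable functions on $\IR^3$ with $|q(x)|\le C(1+|x|)^{-4}$ for some $C$. For $0\le\mu\in\mcV$, the Lax--Milgram lemma gives a symmetric solution operator
\begin{equation}
G_\mu=(-\Delta+\mu)^{-1}:L^{6/5}(\IR^3)\to\dot H^1(\IR^3)\subset L^6(\IR^3)
\end{equation}
With $\Phi(x)=(4\pi|x|)^{-1}$, the maximum principle gives $|G_\mu f|\le\Phi*|f|$. For $f\in C_c^\infty$ the function $G_\mu f$ is bounded and lies in $W^{2,r}_{\rm loc}$ for every $r<\infty$, hence in $C^1$. We also use weak unique continuation: a solution of $(-\Delta+\mu)v=0$ in a connected open set, with $\mu$ bounded, vanishes identically if it vanishes in a ball.

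\subsection{Inside the Window}

\begin{lem}[No Harmonic Multiples]
\label{lem:window}
Let $\omega,O\subset\IR^3$ be disjoint nonempty open sets, let $0\le\mu\in\mcV$ be positive a.e.\ in $\omega$, and let $\gamma:\omega\to\IR$ be measurable. Suppose that $\gamma\,G_\mu f$ agrees a.e.\ in $\omega$ with a harmonic function for every $f$ in a subspace of finite codimension in $C_c^\infty(O)$. Then $\gamma=0$ a.e.
\end{lem}

\begin{proof}
\firststep{1. Independence of Point Values and Gradients.}
Let $x_i\in\omega$ be finitely many distinct points. Suppose that the functional
\[
\ell(u)=\sum_i\bigl(b_iu(x_i)+a_i\cdot\nabla u(x_i)\bigr)
\]
vanishes on $G_\mu f$ for all $f\in C_c^\infty(O)$. We claim that all $a_i$ and $b_i$ are zero. Put $v_0(x)=\ell(\Phi(\cdot-x))$. Its singularities are at most of order $|x-x_i|^{-2}$, so $\mu v_0\in L^{6/5}$. Set $v=v_0-G_\mu(\mu v_0)$. Since $u=G_\mu f$ equals $\Phi*(f-\mu u)$, the symmetry of $G_\mu$ gives
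\[
0=\ell(u)=\int v_0(f-\mu u)\,dx=\int vf\,dx
\]
Thus $v=0$ in $O$. Away from the points $x_i$ we have $(-\Delta+\mu)v=0$, so $v=0$ a.e. Hence $v_0\in L^6$, which forces $a_i=0$ and $b_i=0$.

\step{2. The Multiplier.}
Let $n$ be the codimension of the given subspace, and let $\mathcal S$ be its image under $G_\mu$. By Step 1, $n+1$ nonzero functionals of the above form, each located at a different point, cannot all vanish on $\mathcal S$.

Suppose that $\{\gamma\ne0\}$ has positive measure, and choose $n+1$ of its density points in $\omega$. Some $u_0\in\mathcal S$ is nonzero at one of them. There is then a ball in which neither $u_0$ nor the harmonic function $h_0=\gamma u_0$ has a zero. In this ball $\gamma=h_0/u_0\in W^{2,r}_{\rm loc}$, and every $u\in\mathcal S$ satisfies
\[
0=\Delta(\gamma u)=2\nabla\gamma\cdot\nabla u+(\Delta\gamma+\mu\gamma)u
\]
Combining the equations for $u$ and $u_0$ gives $\nabla\gamma\cdot(u_0\nabla u-u\nabla u_0)=0$. This holds at every point of the ball, by continuity. If $\nabla\gamma$ were nonzero at one point, it would be nonzero at $n+1$ points, contrary to the previous paragraph. So $\gamma$ is a nonzero constant in the ball. Then $\mu u_0=\Delta u_0=0$ there, contradicting $\mu>0$.
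\end{proof}

\subsection{Balanced Pairs}

We identify $\IR^3\cup\{\infty\}$ with the unit sphere $S^3\subset\IR^4$ by stereographic projection, and from now on take supports in $S^3$. The word \emph{sphere} includes planes. A sphere \emph{separates} two sets if they lie in different components of its complement.

Let $\kappa$ be a M\"obius transformation with local scale factor $\lambda$. We transform solutions and potentials by
\begin{equation}
\tilde u(\kappa x)=\lambda(x)^{-1/2}u(x),\qquad\tilde q(\kappa x)=\lambda(x)^{-2}q(x)
\label{eq:kelvin}
\end{equation}
This is the Kelvin transform. It preserves $\dot H^1(\IR^3)$ and $\mcV$, respectively, and satisfies
\begin{equation}
\bigl((-\Delta+\tilde\mu)\tilde u\bigr)(\kappa x)=\lambda(x)^{-5/2}\bigl((-\Delta+\mu)u\bigr)(x)
\end{equation}
Since area scales by $\lambda^2$, we also have $\int_{\kappa S}\tilde q=\int_Sq$ for continuous $q$ and every sphere $S$.

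\begin{definition}[Balanced Pair]
Let $q\in\mcV$, and let $p\ne y$ be points of $S^3\setminus\supp q$. Choose $\kappa$ with $\kappa p=0$ and $\kappa y=\infty$. We say that $q$ is \emph{balanced} at $(p,y)$ if the bounded function
\begin{equation}
F(\theta)=\int_0^\infty\tilde q(r\theta)\,r\,dr,\qquad\theta\in S^2
\label{eq:F}
\end{equation}
is odd a.e. It is balanced on $A\times E$ if this holds for all distinct $p\in A$ and $y\in E$.
\end{definition}

Two choices of $\kappa$ differ by a dilation and an orthogonal map, so the property is well defined and M\"obius invariant. It is symmetric in $p$ and $y$, because inversion in the unit sphere leaves $F$ unchanged. The integral of $\tilde q$ over a plane through the origin is the integral of $F$ over a great circle. Hence a continuous $q$ that is balanced at $(p,y)$ has integral zero over every sphere through $p$ and $y$.

Let $\mcH_k$ denote the real spherical harmonics of degree $k$ on $S^2$, with the $L^2$ norm.

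\begin{lem}[Criterion for Oddness]
\label{lem:odd}
Let $F\in L^\infty(S^2)$ and $n\ge0$. Suppose that for all large $k$ there is a subspace $\mcH_k'\subset\mcH_k$ of codimension at most $n$ such that
\begin{equation}
\Bigl|\int_{S^2}FYY'\,d\theta\Bigr|\le\varepsilon_k\|Y\|\,\|Y'\|\qquad\forall Y\in\mcH_k',\ Y'\in\mcH_k
\label{eq:small-form}
\end{equation}
where $\varepsilon_k\to0$. Then $F$ is odd.
\end{lem}

\begin{proof}
Fix $X\in\mcH_l$ with $l$ even. Let $\Pi_k$ be the orthogonal projection onto $\mcH_k$, and let $Y_1,\dots,Y_{2k+1}$ be an orthonormal basis of $\mcH_k$ that extends one of $\mcH_k'$. Then
\[
J_k:=\sum_i\int_{S^2}FY_i\,\Pi_k(XY_i)\,d\theta,\qquad
|J_k|\le\bigl((2k+1)\varepsilon_k+n\|F\|_\infty\bigr)\|X\|_\infty=o(k)
\]
The kernel of $\Pi_k$ is $\frac{2k+1}{4\pi}P_k(\theta\cdot\theta')$, where $P_k$ is the Legendre polynomial. The Funk--Hecke formula therefore gives
\[
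J_k=\Bigl(\frac{2k+1}{4\pi}\Bigr)^2\iint F(\theta)X(\theta')P_k(\theta\cdot\theta')^2\,d\theta\,d\theta'
=\frac{2k+1}{4\pi}\,\alpha_{k,l}\int_{S^2}FX\,d\theta
\]
where $\alpha_{k,l}=\frac{2k+1}2\int_{-1}^1P_k^2P_l\,dx$. The coefficients in the three-term recurrence of the normalized Legendre polynomials tend to $1/2$. Hence the moments of $\frac{2k+1}2P_k^2\,dx$ tend to those of the arcsine distribution, and
\[
\lim_{k\to\infty}\alpha_{k,l}=\frac1\pi\int_0^\pi P_l(\cos\beta)\,d\beta=4^{-l}\binom{l}{l/2}^2>0
\]
Thus $F$ is orthogonal to every even spherical harmonic.
\end{proof}

\subsection{Solutions Vanishing to High Order}
\label{subsec:high-order}

Fix $\kappa$ and write $z=\kappa x=e^s\theta$, with $(s,\theta)$ in the cylinder $\mcC=\IR\times S^2$. For an integer $k\ge1$ we have
\begin{equation}
\Delta\bigl(|z|^{k+1/2}W\bigr)=|z|^{k-3/2}T_kW,\qquad T_k=(\partial_s+k+1)^2+\Delta_\theta-\tfrac14
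\end{equation}
On $e^{i\xi s}\mcH_l$, the operator $T_k$ acts as multiplication by $(i\xi+k-l+\frac12)(i\xi+k+l+\frac32)$. Consequently
\begin{equation}
\|T_k^{-1}\|_{L^2(\mcC)\to L^2(\mcC)}\le2/k
\label{eq:resolvent}
\end{equation}
For $Y\in\mcH_k$ we have $T_k(e^{-s/2}Y)=0$ and $T_k^*(e^{s/2}Y)=0$, where $T_k^*$ is the formal adjoint. Given $\mu,\mu',q\in\mcV$, put
\[
m=e^{2s}\tilde\mu,\qquad m'=e^{2s}\tilde\mu',\qquad b=e^{2s}\tilde q
\]
These functions are bounded by $Ce^{-2|s|}$, and \eqref{eq:F} reads $F=\int b\,ds$.

\begin{lem}[Solutions of Order $k$]
\label{lem:cgo}
For all large $k$ there is a linear map $\mcH_k\ni Y\mapsto\tilde u_Y\in H^2_{\rm loc}(\IR^3)$ such that $(-\Delta+\tilde\mu)\tilde u_Y=0$ in $\IR^3$ and
\begin{equation}
\tilde u_Y=|z|^{k+1/2}U,\qquad U=e^{-s/2}Y+R,\qquad\|R\|_{L^2(\mcC)}\lesssim k^{-1}\|Y\|
\label{eq:cgo}
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:resolvent}, the operator $T_k-m$ is invertible for large $k$, with inverse of norm $O(1/k)$. Set $R=(T_k-m)^{-1}(me^{-s/2}Y)$. This gives \eqref{eq:cgo} and the equation in $\IR^3\setminus\{0\}$. Moreover $\int_{|z|<\epsilon}\tilde u_Y^2\,dz=O(\epsilon^{2k+3})$. Cutting off a test function at scale $\epsilon$ around the origin therefore causes an error of at most $C\epsilon^{-2}\int_{|z|<\epsilon}|\tilde u_Y|\,dz\to0$. So the equation holds across the origin, and interior regularity gives $\tilde u_Y\in H^2_{\rm loc}$.
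\end{proof}

\begin{prop}[Window Data Give Balanced Pairs]
\label{prop:balanced}
Under the hypotheses of Theorem~\ref{thm:main}, $q=0$ in $\omega$. Moreover, $q$ is balanced at $(p,y)$ for all $p\in\omega$ and $y\in\IR^3$ with
\begin{equation}
\dist(y,\Omega)>\frac{(\diam\Omega)^2}{\dist(p,\partial\Omega)}
\label{eq:far}
\end{equation}
\end{prop}

\begin{proof}
\firststep{1. Vanishing in the Window.}
Let $D=D[\mu,\mu';q]$ have rank $n$, and let $g\in\ker D$. By \eqref{eq:D}, in $\omega$ we have
\[
-\Delta w=qu^g_\mu-\mu'w=0,\qquad w=(q/\mu')\,u^g_\mu
\]
Take $O=\IR^3\setminus\overline\Omega$. For $f\in C_c^\infty(O)$ the function $G_\mu f$ solves \eqref{eq:main}, and its trace lies in $\ker D$ for all $f$ in a subspace of codimension at most $n$. Lemma~\ref{lem:window} with $\gamma=q/\mu'$ gives $q=0$ in $\omega$. It follows that $w=0$ in $\omega$ for every $g\in\ker D$.

\step{2. Geometry.}
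Fix $p,y$ satisfying \eqref{eq:far}, and use
\begin{equation}
\kappa x=\frac{x-y}{|x-y|^2}-\frac{p-y}{|p-y|^2},\qquad\lambda(x)=|x-y|^{-2},\qquad|\kappa x|=\frac{|x-p|}{|x-y|\,|p-y|}
\label{eq:kappa}
\end{equation}
Let $\nu$ be the outer normal of $\Omega$. Convexity gives $(x-p)\cdot\nu\ge\dist(p,\partial\Omega)$ a.e.\ on $\partial\Omega$, so
\[
\nu\cdot\nabla\log|\kappa x|\ge\frac{\dist(p,\partial\Omega)}{(\diam\Omega)^2}-\frac1{\dist(y,\Omega)}>0
\]
Let $\Xi\subset\mcC$ be the Lipschitz domain corresponding to $\kappa(\Omega)\setminus\{0\}$, with outer unit normal $\mathbf n$. The map from $\Omega\setminus\{p\}$ to $\Xi$ is conformal and $s=\log|\kappa x|$. Hence the $s$-component of the normal satisfies $\mathbf n_s\ge c>0$ a.e. There are $s_0<s_1$ such that $\Xi\subset\{s<s_1\}$ and such that $\{s\le s_0\}$ corresponds to a subset of $\omega$. For $Y'\in\mcH_k$, the divergence theorem for the field $|Y'|^2\partial_s$ on $\Xi\cap\{s>s_0\}$ gives
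\begin{equation}
c\,\|Y'\|^2_{L^2(\partial\Xi)}\le\int_{\partial\Xi}\mathbf n_s|Y'|^2=\|Y'\|^2
\label{eq:trace}
\end{equation}

\step{3. Carleman Estimate.}
Pull back the solution $\tilde u_Y$ of Lemma~\ref{lem:cgo} by \eqref{eq:kelvin}. The result solves \eqref{eq:main} with some boundary value $g_Y$, which is linear in $Y$. The subspace $\mcH_k'=\{Y:g_Y\in\ker D\}$ has codimension at most $n$.

Fix $Y\in\mcH_k'$ with $\|Y\|=1$, and let $w$ be as in \eqref{eq:D} with $g=g_Y$. Since $\Omega$ is convex, $w\in H^2(\Omega)$ \cite[Theorem~3.2.1.2]{Gri85}. Write $\tilde w=|z|^{k+1/2}W$. Then $W\in H^2(\Xi)\cap H^1_0(\Xi)$, $W=0$ for $s\le s_0$ by Step 1, and
\begin{equation}
T_kW=m'W-bU\quad\text{in }\Xi,\qquad\|bU\|_{L^2(\mcC)}\lesssim1
\label{eq:W}
\end{equation}
Multiply by $\partial_sW$ and integrate by parts. On $\partial\Xi$ the gradient of $W$ is normal, and so
\[
\int_\Xi T_kW\,\partial_sW=2(k+1)\|\partial_sW\|^2_{L^2(\Xi)}+\frac12\int_{\partial\Xi}\mathbf n_s|\partial_{\mathbf n}W|^2
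\]
By \eqref{eq:W} the left-hand side is at most $C(\|W\|_{L^2(\Xi)}+1)\|\partial_sW\|_{L^2(\Xi)}$. Poincar\'e's inequality gives $\|W\|_{L^2(\Xi)}\le(s_1-s_0)\|\partial_sW\|_{L^2(\Xi)}$. For large $k$ we conclude that
\begin{equation}
\|W\|_{L^2(\Xi)}\lesssim k^{-1},\qquad\|\partial_{\mathbf n}W\|_{L^2(\partial\Xi)}\lesssim k^{-1/2}
\label{eq:carleman}
\end{equation}

\step{4. Testing with a Singular Harmonic Function.}
Let $Y'\in\mcH_k$ with $\|Y'\|=1$. Since $T_k^*(e^{s/2}Y')=0$, Green's formula gives
\[
\int_\Xi T_kW\,e^{s/2}Y'=\int_{\partial\Xi}\partial_{\mathbf n}W\,e^{s/2}Y'
\]
Insert \eqref{eq:W} and \eqref{eq:cgo}, and recall that $b=0$ outside $\Xi$. We obtain
\begin{equation}
\int_{S^2}FYY'\,d\theta=\int_\Xi(m'W-bR)\,e^{s/2}Y'-\int_{\partial\Xi}\partial_{\mathbf n}W\,e^{s/2}Y'
\label{eq:identity}
\end{equation}
By \eqref{eq:cgo}, \eqref{eq:trace} and \eqref{eq:carleman}, the right-hand side is $O(k^{-1/2})$. Lemma~\ref{lem:odd} shows that $F$ is odd.
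\end{proof}

\section{A Support Theorem for Spherical Means}
\label{sec:support}

In this section $q\in\mcV$ is fixed, and a \emph{component} is a connected component of $S^3\setminus\supp q$. After a M\"obius transformation we may place $\infty$ at any chosen point outside $\supp q$. Then $q$ is bounded and has compact support in $\IR^3$.

\subsection{Propagation of Balanced Pairs}

\begin{lem}[Analytic Continuation]
\label{lem:analytic}
Let $A,E$ be components. If $q$ is balanced at all pairs in a nonempty open subset of $A\times E$, then it is balanced on $A\times E$.
\end{lem}

\begin{proof}
Place $\infty$ outside $\supp q$. For finite $p\ne y$, a spherical harmonic $X$, and $\kappa$ as in \eqref{eq:kappa}, a change of variables gives
\begin{equation}
\int_{S^2}FX\,d\theta=\int_{\IR^3}\frac{q(x)}{|x-y|^2\,|\kappa x|}\,X\Bigl(\frac{\kappa x}{|\kappa x|}\Bigr)dx
\label{eq:moment}
\end{equation}
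This is real analytic in $(p,y)$ on the set of pairs of distinct finite points in $A\times E$. That set is connected, since we only remove sets of codimension three from $A\times E$. For even $X$ the function vanishes on an open subset, and hence identically. As the point sent to $\infty$ was arbitrary, all pairs are covered.
\end{proof}

We will need to smooth $q$. Suppose that $\infty\notin\supp q$ and that $q$ is balanced on $A\times E$. Let $q_\epsilon\in C_c^\infty(\IR^3)$ be a standard mollification, and let $A'\Subset A$ and $E'\Subset E$ be open in $S^3$. Small translations map $A'$ into $A$ and $E'$ into $E$, so small translates of $q$ are balanced on $A'\times E'$. At a fixed pair the condition is linear in $q$, and so it passes to the average $q_\epsilon$. Thus, for all small $\epsilon$,
\begin{equation}
\int_Sq_\epsilon=0\qquad\text{for every sphere $S$ that meets both $A'$ and $E'$}
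\label{eq:mollified}
\end{equation}

\begin{lem}[Only One Component]
\label{lem:hull}
Let $A_1,A_2,E$ be components. If $q$ is balanced on $A_1\times E$ and on $A_2\times E$, then $A_1=A_2$.
\end{lem}

\begin{proof}
Place $\infty$ in $E$, and choose distinct finite points $p_i\in A_i$. After a translation, $p_2=-p_1$. Choose $\delta,r_0>0$ with $\{|x-p_i|\le\delta\}\subset A_i$ and $\{|x|\ge r_0\}\subset E$. For small $\epsilon$, let
\[
\phi(c,r)=\frac1{4\pi r}\int_{|x-c|=r}q_\epsilon
\]
By Kirchhoff's formula, $\partial_r^2\phi=\Delta_c\phi$. Every sphere of radius $r>r_0$ meets $\{|x|>r_0\}$. So \eqref{eq:mollified} shows that $\phi(c,r)=0$ whenever $r>r_0$ and $\bigl||c-p_i|-r\bigr|<\delta$ for $i=1$ or $i=2$. It follows that
\[
\psi(c,r)=\phi(c,r)\,\mathbf 1\{|c-p_1|<r<|c-p_2|\}
\]
is a smooth solution of the wave equation for $r>r_0$. It is supported in $\{|c|\le r+|p_1|,\ c\cdot p_2\le0\}$.

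\step{1. The Cut Wave Vanishes.}
Let $\theta\in S^2$ satisfy $\theta\cdot p_2>0$. There is $\beta<1$ such that $c\cdot\theta\le\beta(r+|p_1|)$ on the support of $\psi$. The plane integrals $M(s,r)=\int_{c\cdot\theta=s}\psi(c,r)$ solve the one-dimensional wave equation, so $(\partial_r-\partial_s)M$ is constant on each line $s-r=\text{const}$. Such a line eventually leaves the support of $M$, and the constant is zero. For the Fourier transform in $c$ this means
\[
\partial_r\widehat\psi(\sigma\theta,r)=i\sigma\widehat\psi(\sigma\theta,r)\qquad\forall\sigma\in\IR
\]
Both sides are analytic in $\theta$, because $\psi(\cdot,r)$ has compact support. The identity therefore holds for all $\theta\in S^2$. Replacing $(\sigma,\theta)$ by $(-\sigma,-\theta)$ gives $\sigma\widehat\psi(\sigma\theta,r)=0$, so $\psi=0$. The same argument applies with $p_1$ and $p_2$ interchanged.

\step{2. Radon Inversion.}
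We have shown that $q_\epsilon$ has integral zero over every sphere of radius $r>r_0$ that separates $p_1$ from $p_2$, or that passes at distance less than $\delta$ from one of them. Letting $r\to\infty$, the same holds for planes. This includes every plane at distance less than $\delta$ from the segment $[p_1,p_2]$. Radon's inversion formula \cite{Hel99},
\[
q_\epsilon(x)=-\frac1{8\pi^2}\,\Delta_x\int_{S^2}\Bigl(\int_{x'\cdot\theta=x\cdot\theta}q_\epsilon(x')\Bigr)d\theta
\]
shows that $q_\epsilon=0$ in the $\delta$-neighborhood of the segment. Letting $\epsilon\to0$, the same is true of $q$. Hence $p_1$ and $p_2$ lie in the same component.
\end{proof}

\subsection{Huygens' Principle}

\begin{thm}[Support Theorem]
\label{thm:support}
Let $A,E$ be components, and suppose that $q$ is balanced on $A\times E$. Then every point of $\supp q$ lies on a sphere that separates $A$ from $E$. In particular, $q=0$ if $A=E$.
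\end{thm}

\begin{proof}
Place $\infty$ in $E$. Let $K\subset A$ and $L\subset E$ be compact connected sets with nonempty interiors. Take $\epsilon$ so small that \eqref{eq:mollified} holds for some neighborhoods $A'\supset K$ and $E'\supset L$. Transfer $q_\epsilon$ to a smooth function $f$ on $S^3$ by the rule for potentials in \eqref{eq:kelvin}, applied to stereographic projection. This preserves integrals over spheres.

\step{1. The Wave Equation on $S^3$.}
Let $d$ be geodesic distance on $S^3$. For $0<r<\pi$, let $M_rf(c)$ be the mean of $f$ over $S(c,r)=\{x:d(c,x)=r\}$. On spherical harmonics of degree $l$ on $S^3$, the operator $\Lambda=(1-\Delta_{S^3})^{1/2}$ equals $l+1$, and $M_r$ equals $\sin((l+1)r)/((l+1)\sin r)$. Therefore
\begin{equation}
\sin r\,M_r=\Lambda^{-1}\sin(r\Lambda),\qquad\cos(r\Lambda)=\partial_r(\sin r\,M_r)
\label{eq:huygens}
\end{equation}
The first identity shows that $\phi(c,r)=\sin r\,M_rf(c)$ solves
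\[
(\partial_r^2+1-\Delta_{S^3})\phi=0,\qquad\phi|_{r=0}=0,\qquad\partial_r\phi|_{r=0}=f
\]
The second is Huygens' principle: $(\cos(r\Lambda)h)(x)=0$ if $h$ vanishes near $S(x,r)$.

\step{2. A Surface on Which to Cut.}
For $c\in S^3$, the ranges of $d(c,\cdot)$ on $K$ and on $L$ are intervals $[a_-,a_+]$ and $[b_-,b_+]$ of positive length. Define
\[
\rho(c)=\tfrac12\bigl(\max(a_-,b_-)+\min(a_+,b_+)\bigr)
\]
This is a continuous function with values in $(0,\pi)$. If the intervals intersect, then $S(c,\rho(c))$ meets both $K$ and $L$, and $\phi$ vanishes near $(c,\rho(c))$ by \eqref{eq:mollified}. If they are disjoint, then $S(c,\rho(c))$ separates $K$ from $L$.

\step{3. Duhamel's Formula.}
Suppose that $x\in S^3$ lies on no sphere separating $K$ from $L$. By Step 2, the compact set
\[
\supp\phi\cap\{(c,r):d(c,x)=r\}\cap\{(c,r):|r-\rho(c)|\le\eta\}
\]
is empty for $\eta=0$, and hence for some small $\eta>0$. We may assume that $\eta<\rho<\pi-\eta$. Choose a smooth function $\chi$ with $\chi=1$ for $r\le\rho(c)-\eta$ and $\chi=0$ for $r\ge\rho(c)+\eta$. Put $v=\chi\phi$ and $h=(\partial_r^2+\Lambda^2)v$. Then $h$ is supported in $\supp\phi\cap\{|r-\rho|\le\eta\}$, so $h(\cdot,r)$ vanishes near $S(x,r)$ for every $r\in(0,\pi)$. Integrating the identity
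\[
\partial_r\bigl(\cos(r\Lambda)\partial_rv+\Lambda\sin(r\Lambda)v\bigr)=\cos(r\Lambda)h
\]
over $(0,\pi)$ and using Huygens' principle, we get
\[
f(x)=-\int_0^\pi\bigl(\cos(r\Lambda)h(\cdot,r)\bigr)(x)\,dr=0
\]
Thus every point where $q_\epsilon\ne0$ lies on a sphere separating $K$ from $L$.

\step{4. Passage to the Limit.}
Let $x\in\supp q$. Exhaust $A$ and $E$ by increasing sequences of connected compact sets $K_j$ and $L_j$. Since $q_\epsilon\to q$ in $L^1$, there are points $x_j\to x$ with $q_{\epsilon_j}(x_j)\ne0$, where $\epsilon_j$ is small enough for $K_j,L_j$.

Spheres in $S^3$ are zero sets of affine functions on $\IR^4$. Step 3 thus gives affine functions $\ell_j$ of norm one, with $\ell_j(x_j)=0$, $\ell_j>0$ on $K_j$, and $\ell_j<0$ on $L_j$. A subsequence converges to some $\ell\ne0$ with $\ell(x)=0$, $\ell\ge0$ on $A$, and $\ell\le0$ on $E$. Since $\ell$ cannot vanish on an open subset of $S^3$, it takes both signs there. Its zero set is therefore a sphere across which it changes sign. As $A$ and $E$ are open, this sphere separates them.
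\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $E$ be the component containing $S^3\setminus\overline\Omega$. By Proposition~\ref{prop:balanced} and Lemma~\ref{lem:analytic}, $q$ is balanced on $A\times E$ for every component $A$ that meets $\omega$. By Lemma~\ref{lem:hull} there is only one such component. By Theorem~\ref{thm:support}, each point of $\supp q$ lies on a sphere separating $A$ from $E$. Since $\infty\in E$, this sphere bounds an open ball $B$ with $A\subset B$ and $B\cap E=\emptyset$. Hence $B\subset\overline\Omega$, and so $B\subset\Omega$ by convexity.
\end{proof}

\section{The Exact Criterion in an Unbounded Medium}
\label{sec:unbounded}

We now replace the boundary illumination by sources in a medium that fills $\IR^3$. Let the window $\omega$ and the source region $O$ be bounded nonempty open sets with disjoint closures. Neither needs to be connected. In this section a potential is admissible if $0\le\mu\in\mcV$ and $\mu>0$ a.e.\ in $\omega$. The data are
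\begin{equation}
H_\mu f=(\mu\,G_\mu f)|_\omega,\qquad f\in C_c^\infty(O)
\end{equation}

\begin{thm}[Spheres Are the Only Obstruction]
\label{thm:unbounded}
\leavevmode
\begin{itemize}
\item[(a)] If $\mu,\mu'$ are admissible and $H_\mu=H_{\mu'}$, then every point of $\supp(\mu-\mu')$ lies on a sphere separating $\omega$ from $O$.
\item[(b)] If a sphere separates $\overline\omega$ from $\overline O$, then there are two distinct smooth, positive, admissible potentials with the same data.
\item[(c)] If $\omega$ has $C^1$ boundary, then $\mu\mapsto H_\mu$ is injective on admissible potentials if and only if no sphere separates $\overline\omega$ from $\overline O$.
\end{itemize}
\end{thm}

\begin{proof}
\firststep{1. Proof of (a).}
Let $q=\mu-\mu'$ and $w=G_{\mu'}f-G_\mu f=G_{\mu'}(qG_\mu f)$. In $\omega$, equality of the data gives $\Delta w=0$ and $w=(q/\mu')G_\mu f$. By Lemma~\ref{lem:window}, $q=0$ and $w=0$ in $\omega$. By density, $w=0$ in $\omega$ for all $f\in L^2$ with compact support in $O$.

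Take $0\le h\in C_c^\infty(\omega)$ with $h\ne0$. The symmetry of the solution operators gives $G_\mu h=G_{\mu'}h$ in $O$. This function is positive by the strong maximum principle, and it solves both homogeneous equations in $O$. So $q=0$ in $O$ as well.

Fix $p\in\omega$ and $y\in O$, take $\kappa$ as in \eqref{eq:kappa}, and use the notation of Section~\ref{subsec:high-order}. Let $\chi\in C_c^\infty(\IR^3)$ equal one near the compact set $\IR^3\setminus\kappa(O)$. Then $\chi\tilde u_Y=G_{\tilde\mu}\tilde f$, where $\tilde f=-[\Delta,\chi]\tilde u_Y\in L^2$ has compact support in $\kappa(O)\cap\IR^3$. Hence $\tilde w=G_{\tilde\mu'}(\tilde q\tilde u_Y)$ vanishes near the origin.

Write $\tilde w=|z|^{k+1/2}W$. Since $\tilde w\in L^6$, both $W$ and $e^{s/2}W$ belong to $L^2(\mcC)$. Equation \eqref{eq:W} now holds on the whole cylinder, and \eqref{eq:resolvent} gives $\|W\|_{L^2(\mcC)}\lesssim k^{-1}\|Y\|$ for large $k$. Test the equation with $e^{s/2}Y'$ times a cutoff in $s$. The terms involving derivatives of the cutoff tend to zero as it is removed, because $e^{s/2}W\in L^2$. We obtain \eqref{eq:identity} with $\Xi=\mcC$ and without the boundary term. Thus \eqref{eq:small-form} holds with $\varepsilon_k=O(1/k)$, and $q$ is balanced on $\omega\times O$.

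By Lemmas~\ref{lem:analytic} and~\ref{lem:hull}, $\omega$ lies in one component of $S^3\setminus\supp q$. By symmetry in $p$ and $y$, so does $O$. Theorem~\ref{thm:support} gives (a).

\step{2. Proof of (b).}
The sets are bounded, so a separating plane can be replaced by a large ordinary sphere. After a translation and a dilation, one set lies in $\{|x|<e^{-\delta}\}$ and the other in $\{|x|>e^\delta\}$, for some $\delta>0$. Let $0\ne\eta\in C_c^\infty(-\delta,\delta)$ be odd, and so small that the potentials
\[
\mu_\pm(x)=(1+|x|^2)^{-2}\pm|x|^{-2}\eta(\log|x|)
\]
are positive. Put $x=e^s\theta$ and $u=|x|^{-1/2}v$. On spherical harmonics of degree $l$, the equation reduces to the operator
\[
-\partial_s^2+(l+\tfrac12)^2+m_\pm(s),\qquad m_\pm(s)=\frac1{4\cosh^2s}\pm\eta(s),\qquad m_-(s)=m_+(-s)
\]
Let $a_\pm$ be the positive solutions that decay at $-\infty$, normalized so that $a_+=a_-$ for $s<-\delta$. The solutions that decay at $+\infty$ are then $a_\mp(-s)$. For $s<s'$ the Green function is
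\[
\frac{a_\pm(s)\,a_\mp(-s')}{a_+'(0)a_-(0)+a_+(0)a_-'(0)}
\]
When $s<-\delta$ and $s'>\delta$, this does not depend on the choice of sign. Hence $G_{\mu_+}f=G_{\mu_-}f$ in $\omega$ for all sources in $O$. Since also $\mu_+=\mu_-$ in $\omega$, the data agree.

\step{3. Proof of (c).}
In view of (b), assume that no sphere separates the closures. Viewed as subsets of $S^3\subset\IR^4$, they then have intersecting convex hulls. Write a common point as a convex combination of points of $\overline\omega$, and as one of points of $\overline O$, with positive weights. Let $p$ and $y$ be points occurring in these two combinations.

An affine function that is nonnegative on $\overline\omega$ and nonpositive on $\overline O$ vanishes at the common point, and therefore at $p$ and $y$. So every sphere separating $\omega$ from $O$ passes through $y$ and is tangent to $\partial\omega$ at $p$. Since $p\ne y$, there is at most one such sphere. By (a), two potentials with the same data agree outside a set of measure zero.
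\end{proof}

\begin{rem}[Relation to Earlier Counterexamples]
The example in (b) reduces to one dimension by separation of variables, as do the boundary counterexamples on cylinders in \cite{DKN}. It uses the symmetry of the whole medium under an inversion. A Dirichlet boundary breaks this symmetry, so the example does not show that condition (W) is necessary for \eqref{eq:main}.
\end{rem}

\section{Parameter Reconstruction from One Illumination}
\label{sec:reconstruction}

We return to Assumption~\ref{ass:standing} and consider, as in \cite{BLLV26}, an affine family
\begin{equation}
\mu(t)=\mu_0+\sum_{i=1}^Nt_i\mu_i,\qquad t\in\Omega_t=[0,1]^N
\end{equation}
We assume that every $\mu(t)$ is admissible and that $\mu_1,\dots,\mu_N$ are linearly independent in $L^\infty(\Omega)$. They may all vanish in the window.

Let $Q_h$ be the orthogonal projection in $L^2(\omega)$ onto the span of the indicator functions of those cubes of a grid of size $h$ that lie in $\omega$. Since $\omega$ is open, $Q_h\to I$ strongly as $h\to0$.

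Fix $g_0\in H^{1/2}(\partial\Omega)$, and a sequence $(g_j)_{j\ge1}$ with dense span in $H^{1/2}(\partial\Omega)$ and $\sum_j\|g_j\|_{H^{1/2}}<\infty$. We use the single illumination
\begin{equation}
g=g_0+\sum_{j\ge1}\xi_jg_j,\qquad\xi_j\text{ independent and uniform on }[-1,1]
\label{eq:random-g}
\end{equation}
Taking the $g_j$ to be small multiples of monomials makes $g$ uniformly as close to $g_0$ as desired. In particular, a positive lower bound can be preserved.

\begin{thm}[Global Lipschitz Stability]
\label{thm:lipschitz}
Assume that (W) holds, or that $\mu_1,\dots,\mu_N$ are piecewise analytic with flat interfaces. Then, almost surely, there are $C_{\rm stab}<\infty$ and $h_0>0$ such that
\begin{equation}
|t-t'|\le C_{\rm stab}\,\bigl\|Q_hH_{\mu(t)}g-Q_hH_{\mu(t')}g\bigr\|_{L^2(\omega)}
\label{eq:lipschitz}
\end{equation}
for all $t,t'\in\Omega_t$ and $0<h\le h_0$. The constants depend on $\Omega$, $\omega$, the family, and $g$.
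\end{thm}

\begin{proof}
\firststep{1. A Compact Family of Operators.}
Let $\mcK=\Omega_t\times\Omega_t\times S^{N-1}$, which has dimension $3N-1$. For $\zeta=(t,t',\sigma)\in\mcK$, put
\[
D_\zeta=D\Bigl[\mu(t),\mu(t');\sum_i\sigma_i\mu_i\Bigr]
\]
The standard energy estimate shows that $\zeta\mapsto D_\zeta$ is Lipschitz in operator norm. By Corollary~\ref{cor:unique} and linear independence, every $D_\zeta$ has infinite rank. By \eqref{eq:difference}, for $t\ne t'$ we have
\begin{equation}
H_{\mu(t)}-H_{\mu(t')}=|t-t'|\,D_{(t,t',\sigma)},\qquad\sigma=\frac{t-t'}{|t-t'|}
\label{eq:secant}
\end{equation}

\step{2. Almost Every Illumination Avoids All Kernels.}
For a set $I$ of $3N$ positive integers, define $M_\zeta:\IR^I\to L^2(\omega)$ by $M_\zeta\xi_I=\sum_{j\in I}\xi_jD_\zeta g_j$. Let $\mcK_I$ be the relatively open subset of $\mcK$ on which $M_\zeta$ is injective. These countably many sets cover $\mcK$, because each $D_\zeta$ has infinite rank and the $g_j$ have dense span.

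Fix $I$ and all $\xi_j$ with $j\notin I$, and let $g'=g_0+\sum_{j\notin I}\xi_jg_j$. If $D_\zeta g=0$ for some $\zeta\in\mcK_I$, then
\[
\xi_I=-(M_\zeta^*M_\zeta)^{-1}M_\zeta^*D_\zeta g'
\]
The right-hand side is locally Lipschitz in $\zeta$. Since $\mcK$ has dimension $3N-1$, its range is a null set in $\IR^{3N}$. The event that $D_\zeta g=0$ for some $\zeta\in\mcK_I$ is $\sigma$-compact in the product topology, hence measurable. By Fubini's theorem it has probability zero. Thus, almost surely, $D_\zeta g\ne0$ for all $\zeta\in\mcK$.

\step{3. Pixels.}
For such $g$, the set $\{D_\zeta g:\zeta\in\mcK\}$ is compact in $L^2(\omega)$ and has distance $2c>0$ from the origin. As in \cite{AS22}, we use that $Q_h\to I$ uniformly on compact sets. So $\|Q_hD_\zeta g\|_{L^2(\omega)}\ge c$ for all $\zeta$ and all small $h$. Now \eqref{eq:secant} gives \eqref{eq:lipschitz} with $C_{\rm stab}=1/c$.
\end{proof}

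Since $\|\mu(t)-\mu(t')\|_{L^\infty}\le C|t-t'|$, this gives the estimate assumed in \cite[Section~4.4]{BLLV26}, on the whole parameter domain and with partial coverage. Its consequence for reconstruction holds for any surrogate.

\begin{cor}[Reconstruction Error Estimate]
Let $g$ and $h$ be such that \eqref{eq:lipschitz} holds, and let $\mu_{\max}=\max_t\|\mu(t)\|_{L^\infty}$. Let $\widehat u(t)$ be a surrogate with $\|\widehat u(t)-u^g_{\mu(t)}\|_{L^2(\omega)}\le\varepsilon$ on $\Omega_t$. Suppose that the data satisfy $\|Q_{\rm obs}-Q_hH_{\mu(t^\dagger)}g\|_{L^2(\omega)}\le\delta$ for some $t^\dagger\in\Omega_t$, and put $r(t)=\|Q_{\rm obs}-Q_h(\mu(t)\widehat u(t))\|_{L^2(\omega)}$. Then
\begin{equation}
|t-t^\dagger|\le C_{\rm stab}\bigl(r(t)+\delta+\mu_{\max}\varepsilon\bigr)\qquad\forall t\in\Omega_t
\end{equation}
In particular, every minimizer $\hat t$ of $r$ satisfies $|\hat t-t^\dagger|\le2C_{\rm stab}(\delta+\mu_{\max}\varepsilon)$.
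\end{cor}

\begin{proof}
The first bound follows from \eqref{eq:lipschitz}, the triangle inequality, and $\|Q_h\|\le1$. For the second, use $r(\hat t)\le r(t^\dagger)\le\delta+\mu_{\max}\varepsilon$.
\end{proof}

\begin{rem}[Exceptional Illuminations]
Under (W), the words ``almost surely'' cannot be dropped. Let $\mu$ and $g$ be bounded below by positive constants, let $u=u^g_\mu$, and let $0\ne\varphi\in C_c^\infty(\Omega\setminus\overline\omega)$ be small. Then $\mu'=\Delta(u+\varphi)/(u+\varphi)$ is admissible, $u^g_{\mu'}=u+\varphi$, and $H_\mu g=H_{\mu'}g$. So \eqref{eq:lipschitz} fails for this $g$ and the family $\mu+t(\mu'-\mu)$. The same example shows that no single illumination of this kind determines all admissible potentials.
\end{rem}

\section{Conclusions}
\label{sec:conclusions}

For the Schr\"odinger model of QPAT in a convex three-dimensional body, absorbed energy observed in a window determines the absorption well beyond that window. What may remain undetermined is confined to spheres that enclose the window and fit inside the body. The proof passes from the optical data to spherical means, and from there to a wave equation.

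\paragraph{Main takeaways:}
\begin{itemize}
\item Placement of the window can replace coverage. With all illuminations available, two small windows farther apart than the diameter of the largest inscribed ball determine every admissible potential.
\item Finite element potentials are determined by any window. For an affine family of them, almost every illumination \eqref{eq:random-g} gives global Lipschitz stability once the pixels are fine enough.
\item In an unbounded medium, under the hypotheses of Theorem~\ref{thm:unbounded}(c), uniqueness fails exactly when a sphere separates the closures of the source region and the window.
\end{itemize}

Three questions remain open. We do not know whether, under Dirichlet illumination, a window contained in an inscribed ball determines every admissible potential. The argument is three-dimensional, and does not cover the planar setting of the experiments in \cite{BLLV26}. Finally, $C_{\rm stab}$ and $h_0$ come from compactness, and we have no bounds for their dependence on the number of parameters or on the size of the window.

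\end{document}
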